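# Exact Distributed Consensus Averaging with Two Alternating Weight Matrices on Perfect and Complete $n$-ary Tree Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—On a complete $n$-ary tree with $N$ nodes, even the optimal constant weights leave a spectral gap of $O(1/N)$. We ask how fast consensus can be if each edge alternates between two real weights, unrestricted in sign and size. We show that on a complete $n$-ary tree of depth $m\ge2$, with all branching numbers at least two, a pair of symmetric weight matrices yields the exact average after $O(m)$ rounds. Both the period and the order of the time are optimal. No pair that respects the symmetry of the tree reaches the average in finite time, so stratification, which loses nothing for constant weights, fails for period two.

Our method is to linearize at infinite weights where the normalized characteristic polynomial vanishes identically. It also shows that every connected network with $N$ nodes and radius $R$ has a pair that is exact after $O(\min\{N,R^2\})$ rounds. These are existence results in exact arithmetic, with no bound on the size of the weights.

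## I. INTRODUCTION

In distributed averaging, every node of a network repeatedly replaces its value by a linear combination of its own value and those of its neighbors. Finding the fastest constant symmetric weights is a semidefinite program [1], and by convexity it has a solution that is invariant under the automorphisms of the network [2]. Jafarizadeh [3] used this reduction, called stratification, to solve the problem on perfect and complete $n$-ary trees. The optimum is slow: for the perfect binary tree of depth 10, whose diameter is 20, the convergence factor found in [3] is about $0.9998$.

Time-varying weights can give the exact average in finite time [4, 5, 6, 7]. In particular, twice the radius suffices with nonsymmetric matrices [5], and symmetric matrices suffice if one is used for each distinct nonzero Laplacian eigenvalue [7]. In these schemes the number of different matrices grows with the network. A single matrix is enough if the nodes store and postprocess their past values [8], or on special networks such as de Bruijn graphs [9]. Weights of a prescribed period have been studied as a way to improve the asymptotic rate, with scalar gains [10] or numerically tuned edge weights [11].

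The closest exact result known to us comes from numerical analysis. For tridiagonal systems, successive overrelaxation with one parameter per unknown can have spectral radius zero [12]. In red–black order this corresponds to weights of period two on a path. Periodic feedback is also a known tool for pole assignment in centralized control [13].

This paper determines what happens on the trees of [3] when the period is raised from one to two. The optimal convergence factor drops to zero, and the average is reached in a number of rounds proportional to the depth, with each node still storing one number. This optimum is never attained by stratified weights once the depth is at least two. We also show that period two gives exact averaging on every connected network. To our knowledge this has not been shown before.

Section II fixes the notation and the tools. Section III states the main results, Section IV proves them, and Section V concludes the paper.

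## II. PRELIMINARIES

### A. Distributed Consensus with Period Two

Consider a connected graph with $N\ge2$ nodes. For an edge $e=\{i,j\}$, let $\delta_e=\mathbf e_i-\mathbf e_j$. Give each edge two real weights $(a_e,b_e)$, and put

$$L_a=\sum_e a_e\delta_e\delta_e^T,\qquad L_b=\sum_e b_e\delta_e\delta_e^T,\qquad A=I-L_a,\qquad B=I-L_b .$$

The iteration is $x(t+1)=Ax(t)$ for even $t$ and $x(t+1)=Bx(t)$ for odd $t$. It preserves the sum of the values. The pair is *exact after $2t$ rounds* if $(BA)^t=\mathbf 1\mathbf 1^T/N$.

No pair is exact in fewer rounds than the diameter. A single symmetric matrix is exact only if it equals $\mathbf 1\mathbf 1^T/N$, which requires a complete graph. On a star, the weights $(1/N,1)$ on all edges are exact after two rounds.

### B. Trees and Their Symmetry

In a *complete $n$-ary tree* of depth $m$, each node at depth $i-1$ has $n_i$ children, for $i=1,\dots,m$. Throughout, $n_i\ge2$. The tree is *perfect* if all $n_i$ are equal. Weights are *stratified* if they depend only on the depth of the edge, that is, if they are invariant under all automorphisms.

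Constant weights are necessarily slow on these trees. Convergence forces them to be positive and to sum to at most 2 at the root. Testing with the indicator of $\lfloor n_1/2\rfloor$ branches of the root then gives a spectral gap below $11/N$.

In a general rooted tree, a *leaf* is a node without children. The *chain length* $\ell$ is the largest number of edges on a downward path whose interior nodes have exactly one child. Complete $n$-ary trees have $\ell=1$.

### C. Regular Zeros

Let $\Phi$ be a real polynomial of degree at most $d$ that depends smoothly on real parameters. A *regular zero* is a parameter value at which all $d+1$ coefficients vanish and have linearly independent differentials. Near a regular zero, $\Phi$ takes every sufficiently small value.

This idea is borrowed from linearization around a dependent compensator in output feedback [14]. It is also related to the nilpotent–Jacobian method [15].

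We also use the fact that a factorization of a real polynomial into coprime factors continues smoothly under small perturbations that preserve the degree.

## III. MAIN RESULTS

### A. Perfect and Complete $n$-ary Tree Networks

**Theorem 1.** *Every complete $n$-ary tree of depth $m\ge2$ has a pair of real weights per edge that is exact after at most $104m$ rounds. All but at most $48m$ edges carry the weights $(1,0)$ or $(0,1)$.*

The diameter is $2m$, so the optimal time is $\Theta(m)$, uniformly in $n_1,\dots,n_m$. We have not optimized the constants.

**Theorem 2.** *On a complete $n$-ary tree of depth $m\ge2$, no stratified pair of real weights is exact after any number of rounds.*

Table 1 gives an exact pair for the smallest case, the binary tree of depth 2, whose root has children $u$ and $v$.

| Edge | $a_e$ | $b_e$ |
|---|---|---|
| root to $u$ | $3/4$ | $0$ |
| $u$ to each of its leaves | $1$ | $1/3$ |
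| root to $v$ | $0$ | $12/7$ |
| $v$ to each of its leaves | $1/3$ | $1$ |

Table 1. A pair that is exact after six rounds.

Each $B$ round equalizes $u$ and its leaves. The next $A$ round sets the root to the mean of itself and these three nodes, and sets $v$ to the mean of its branch. Round 4 therefore gives both sides of the edge from the root to $v$ their correct totals, and rounds 5 and 6 distribute them.

### B. Arbitrary Trees and Networks

Theorem 1 is the case $\ell=1$ of the next result.

**Theorem 3.** *Let $T$ be a rooted tree, other than a star, with depth $m$ and chain length $\ell$. Then $T$ has a pair that is exact after at most $104\ell m$ rounds, in which all but at most $48\ell m$ edges carry $(1,0)$ or $(0,1)$.*

**Theorem 4.** *Let a connected graph have $N\ge2$ nodes and radius $R$.*

*(a) Every monic real polynomial of degree $N-1$ is the characteristic polynomial of $BA$ on $\mathbf 1^\perp$ for some pair.*

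*(b) Some pair is exact after at most $\min\{2(N-1),\,104R^2\}$ rounds.*

## IV. PROOFS OF MAIN RESULTS

Most of the tree will only broadcast the value of one node, and will act on that node as a short linear filter. A small subtree, the core, is tuned to compensate for this filter. We solve the tuning problem first with the interior of the core contracted to a point, and then undo the contraction one edge at a time.

### A. Reduction to a Core

A *core* is a subtree $C$ with a distinguished node $o$, such that no other node of $C$ has a neighbor outside $C$. Let $s$ be its number of nodes. Let $c_k$ be the number of outside nodes at distance $k$ from $o$, and let $h$ be the largest such distance, with $h=0$ if $C=T$. Put

$$\gamma(z)=\sum_{k=1}^h c_kz^{-k}.$$

An outside edge joining distances $k-1$ and $k$ gets the weights $(1,0)$ for odd $k$ and $(0,1)$ for even $k$. Let $A_C,B_C$ be the weight matrices of $C$ alone, and define

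$$\mathcal R(z)=zI-B_CA_C+(z-1)\gamma(z)\,B_C\mathbf e_o\mathbf e_o^T .$$

**Lemma 1.** *If $z^h\det\mathcal R(z)=(z-1)z^{s+h-1}$, then the pair is exact on $T$ after $2(s+2h-1)$ rounds.*

*Proof.* Write $u(t)=x_o(t)$ and $u_j=u(2j)$. Let $v$ be an outside node at distance $k$. When its edge toward $o$ is active, its other edges are inactive, so it copies its neighbor. Hence $x_v(t)=u(t-k)$ for $t\ge k$ with $t\equiv k \pmod 2$.

For $t\equiv k-1 \pmod 2$, let $f_v(t)=x_v(t+1)-x_v(t)$ be the amount that $v$ receives. In the preceding round $v$ supplied its neighbors $v'$ at distance $k+1$. So for $t\ge k+1$,

$$f_v(t)=u(t+1-k)-u(t-1-k)+\sum_{v'}f_{v'}(t-1).$$

Iterating this identity has two consequences for $j\ge h$. First, if $u_{j-h}=\dots=u_j$, then every outside node holds this value at time $2j$. Second, the vector $X_j$ of core values at time $2j$ satisfies

$$X_{j+1}=B_C\Big(A_CX_j-\mathbf e_o\sum_{k=1}^hc_k(u_{j-k+1}-u_{j-k})\Big).$$

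Multiply column $o$ of $\mathcal R$ by $z^h$ and read $z$ as the forward shift. The resulting polynomial matrix annihilates the sequence $Y_j$, $j\ge0$, whose $o$-entry is $u_j$ and whose other entries are those of $X_{j+h}$. Applying the adjugate shows that $Y_j$ is constant for $j\ge s+h-1$.

This constant lies in $\ker\mathcal R(1)$. The kernel contains $\mathbf 1$, and it is one-dimensional because $1$ is a simple zero of the determinant. So all nodes agree at time $2(s+2h-1)$. Since the sum is preserved, they hold the average. ∎

### B. Splitting a Node

Keep $\gamma$ fixed. Consider any tree with $d$ edges, a distinguished node $o$, and a diagonal matrix $M$ of positive node masses. With $z=\omega^2$, put

$$\mathcal H=\begin{bmatrix}\mathcal A&-\omega M\\-\omega M&\mathcal B\end{bmatrix},\qquad \mathcal A=M-L_a+(1-z)\gamma\,\mathbf e_o\mathbf e_o^T,\qquad \mathcal B=M-L_b .$$

Then $\det\mathcal H=(\det M)^2\det(M^{-1}\mathcal BM^{-1}\mathcal A-zI)$. This vanishes at $z=1$, and for $M=I$ it equals $\pm\det\mathcal R$. It is affine in each weight and in $\gamma$, because each enters $\mathcal H$ through a matrix of rank one.

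We declare some weights *inverted*, and use $r=1/w$ as the parameter for each inverted weight $w$. Let $\Pi$ be the product of these parameters $r$, and set

$$\Phi(z)=\Pi\,\frac{z^h\det\mathcal H}{1-z}.$$

This is a polynomial in $z$ and in the parameters, affine in each parameter, so the value $r=0$ is allowed. Its degree in $z$ is at most $d+h$. The coefficients of $z^{d+h}$ and $z^{d+h-1}$ are $(-1)^d(\det M)^2$ times

$$\Pi\qquad\text{and}\qquad \Pi\Big(1-\operatorname{tr}\big[M^{-1}\mathcal BM^{-1}(M-L_a-c_1\mathbf e_o\mathbf e_o^T)\big]\Big),\tag{1}$$

where $c_1=0$ if $h=0$. At a regular zero, $\Pi$ vanishes and has nonzero differential, so exactly one $r$ is zero. We call its edge *special*.

Let $T'/e$ be obtained from such a tree $T'$ by contracting the edge $e$ and adding the masses of its ends. If one end is $o$, the merged node is distinguished.

**Lemma 2.** *Suppose that $\Phi_{T'/e}$ has a regular zero whose special edge $f$ is adjacent to $e$ in $T'$. Invert, in addition, both weights of $e$. Then $\Phi_{T'}$ has a regular zero with special edge $e$.*

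*Proof.* In both blocks of $\mathcal H$, replace the coordinate of one end of $e$ by the difference across $e$. After this congruence, $a_e$ and $b_e$ each occur in a single diagonal entry. Hence the coefficient of $a_eb_e$ in $\det\mathcal H_{T'}$ is $\det\mathcal H_{T'/e}$. In other words, $\Phi_{T'}=\Phi_{T'/e}$ when $1/a_e=1/b_e=0$.

Let $\xi$ denote the old parameters and $\xi_0$ the given zero. Suppose that $1/a_f=0$ there, and put $\varepsilon=1/a_e$ and $\varepsilon'=1/b_e$. If instead $1/b_f=0$, exchange the letters $a$ and $b$ in what follows.

Set $\varepsilon'=0$, which makes the top coefficient of $\Phi_{T'}$ vanish. By the implicit function theorem there is a curve $\xi(\varepsilon)$ through $\xi_0$ on which all other coefficients vanish, with independent differentials in $\xi$.

At $\varepsilon'=0$, the coefficient of $z^{d+h-1}$ has the form $\sigma(\xi)+\varepsilon\sigma_1(\xi)$, where $\sigma$ is the top coefficient of $\Phi_{T'/e}$. At $\xi_0$, only the monomial $a_fb_e$ of the trace in (1) contributes. Its coefficient is $(\delta_f^TM^{-1}\delta_e)^2$, which is nonzero because the edges share exactly one node. Hence $\sigma_1(\xi_0)\ne0$.

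For small $\varepsilon\ne0$ we therefore have $\sigma(\xi(\varepsilon))\ne0$, so none of the old parameters $r$ is zero. The differential of the top coefficient of $\Phi_{T'}$ is then a nonzero multiple of $d\varepsilon'$, and the zero is regular. ∎

### C. The Star

Consider a star with center $o$ of mass $\nu\ge1$ and leaves $0,1,\dots,j$ of mass one. Let $s=\nu+j+1$. Throughout this subsection we assume

$$h=0,\qquad\text{or}\qquad h\ge2\ \text{ and }\ j\ge3h+3.\tag{2}$$

For distinct reals $p_1,\dots,p_j\notin\{0,1\}$, define

$$K_0=\frac{s+\gamma}{1-z}+\sum_{i=1}^j\frac1{z-p_i},\qquad \Delta=z^h(z-1)\prod_{i=1}^j(z-p_i),\qquad Q_0=\Delta K_0 .$$

The polynomial $Q_0$ has degree $h+j$ and leading coefficient $j-s\neq0$. It has no zero in common with $\Delta$.

**Lemma 3.** *The $p_i$ can be chosen so that $Q_0(0)\ne0$ and $Q_0=c\,\theta_1\theta_2$, with a real constant $c$, where:*

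1. *$\theta_1,\theta_2$ are coprime real polynomials, $\theta_1(1)=\theta_2(1)=1$, and $\deg\theta_2=\lfloor(h+j)/2\rfloor$;*
2. *$\theta=\theta_1/\theta_2$ satisfies $\theta=1+O(z^h)$ at $z=0$;*
3. *when the factors are continued smoothly, the $h$ equations in item 2 have independent differentials in $p_1,\dots,p_j$.*

*Proof.* For $h=0$, take all $p_i>1$. Then $K_0$ has a zero between any two consecutive $p_i$ and one beyond the largest. So all $j$ zeros of $Q_0$ are real and simple and exceed 1, and any splitting of the right degrees works.

Now let $h\ge2$. Put $k=h+1$ and $j'=j-2k\ge h+1$. Fix $p_{2k+1},\dots,p_j$ so close to $2$ that

$$K^*=\frac{s+\gamma}{1-z}+\frac{2k}z+\sum_{i>2k}\frac1{z-p_i}$$

has negative derivative between consecutive ones. Let $\pi^*=\prod_{i>2k}(z-p_i)$ and $Q^*=z^h(z-1)\pi^*K^*$. Then $Q^*$ has degree $h+j'$, is nonzero at $0$ and $1$, and has at least $j'-1\ge\lfloor(h+j')/2\rfloor$ simple real zeros. So $Q^*=S_1S_2$ with real coprime factors and $\deg S_2=\lfloor(h+j')/2\rfloor$.

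For $i\le2k$ put $p_i=\varepsilon/y_i$, with distinct nonzero reals $y_i$. The expression $\varepsilon^{-2k}Q_0(\varepsilon w)$ is a polynomial in $\varepsilon$ and $w$. Since $h\ge2$, its value at $\varepsilon=0$ is

$$-c_h\pi^*(0)\prod_{i\le2k}(w-1/y_i).$$

Thus $Q_0$ has $2k$ simple zeros $\varepsilon/\eta_i$, where $\eta_i(\varepsilon,y)$ is smooth and $\eta_i(0,y)=y_i$. The quotient $Q_0/\prod_i(z-\varepsilon/\eta_i)$ is smooth in $(\varepsilon,y)$ and equals $Q^*$ at $\varepsilon=0$, so the factors $S_1,S_2$ continue smoothly. For $\varepsilon\neq0$ define, normalized at $z=1$,

$$\theta_1\propto S_1\prod_{i=1}^{k}(1-\eta_iz/\varepsilon),\qquad \theta_2\propto S_2\prod_{i=k+1}^{2k}(1-\eta_iz/\varepsilon).$$

These satisfy item 1 for small $\varepsilon$.

Item 2 says that $\theta(0)/\theta(1)=1$ and that the Taylor coefficients of $\log(\theta/\theta(0))$ of orders $l=1,\dots,h-1$ vanish. Multiply the equation of order $l$ by $\varepsilon^l$. The system then extends smoothly to $\varepsilon=0$, where it reads

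$$\rho\,\frac{y_{k+1}\cdots y_{2k}}{y_1\cdots y_k}=1,\qquad \sum_{i=1}^ky_i^l=\sum_{i=k+1}^{2k}y_i^l\quad(1\le l\le h-1).\tag{3}$$

Here $\rho=S_1(0)S_2(1)/(S_2(0)S_1(1))$, evaluated at $\varepsilon=0$, is a nonzero constant.

Let $\varphi(t)=t(t-1)\cdots(t-h)$. Take $y_1,\dots,y_k$ to be the zeros of $\varphi(t)+\tau(t+\rho)$, and $y_{k+1},\dots,y_{2k}$ those of $\varphi(t)+\tau$. For small $\tau\notin\{0,-\varphi(1-\rho)\}$, these $2k$ numbers are real, nonzero and distinct. The constant terms of the two polynomials and Newton's identities give (3).

Up to nonzero row factors, the Jacobian of (3) in $y_1,\dots,y_h$ is $(y_i^{\,l-1})_{0\le l<h}$, which is nonsingular. The implicit function theorem gives items 2 and 3 for small $\varepsilon\ne0$. ∎

**Lemma 4.** *Under (2), invert $a_0$ if $h+j$ is even, and $b_0$ if it is odd. Then the polynomial $\Phi$ of the star has a regular zero.*

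*Proof.* Put $\alpha_i=1-a_i$, $\beta_i=1-b_i$, $p_i=\alpha_i\beta_i$, and

$$\Lambda=\begin{bmatrix}1&-\omega\\-\omega&1\end{bmatrix},\qquad \Lambda_i=\begin{bmatrix}\alpha_i&-\omega\\-\omega&\beta_i\end{bmatrix}.$$

Eliminating the leaves from $\mathcal H$ leaves the Schur complement

$$s\Lambda+(1-z)\gamma\operatorname{diag}(1,0)-\sum_{i=0}^j\Lambda\Lambda_i^{-1}\Lambda .$$

This equals $\Lambda K\Lambda$, where

$$K=\frac{s}{1-z}\begin{bmatrix}1&\omega\\\omega&1\end{bmatrix}+\frac{\gamma}{1-z}\begin{bmatrix}1&\omega\\\omega&z\end{bmatrix}+\sum_{i=0}^j\frac1{z-p_i}\begin{bmatrix}\beta_i&\omega\\\omega&\alpha_i\end{bmatrix}.$$

Hence $\det\mathcal H=(1-z)^2\det K\,\prod_{i=0}^j(p_i-z)$.

Set the inverted parameter $r$ to zero. In the even case the term of leaf $0$ becomes $\operatorname{diag}(0,\kappa)$ with $\kappa=-1/\beta_0$. In the odd case it becomes $\operatorname{diag}(\kappa,0)$ with $\kappa=-1/\alpha_0$. In both cases $r(p_0-z)$ becomes $1/\kappa$. So on $r=0$,

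$$\Phi=\pm\kappa^{-1}\Delta\,(K_1K_2-zK_0^2),\tag{4}$$

$$K_1=\frac{s+\gamma}{1-z}+\sum_{i=1}^j\frac{\beta_i}{z-p_i}+\kappa_1,\qquad K_2=\frac{s+z\gamma}{1-z}+\sum_{i=1}^j\frac{\alpha_i}{z-p_i}+\kappa_2,\tag{5}$$

where $(\kappa_1,\kappa_2)$ is $(0,\kappa)$ in the even case and $(\kappa,0)$ in the odd case. Note that $K_0$ depends on the weights only through the products $p_i$.

*Existence of a zero.* Take $p_i$ and $\theta$ from Lemma 3. We claim that $K_0\theta$ and $zK_0/\theta$ have the form (5). Since $\theta=1+O(z^h)$ and $\theta(1)=1$, they have the required principal parts at $0$ and $1$. Their residues at $p_i$ are $\beta_i=\theta(p_i)$ and $\alpha_i=p_i/\theta(p_i)$, whose product is $p_i$. They have no other finite poles.

At infinity, $K_0$ has exact order $1/z$, while $\theta$ has exact order $1$ in the even case and $z$ in the odd case. So the two limits have the form $(\kappa_1,\kappa_2)$ with $\kappa\ne0$. This proves the claim, and (4) gives $\Phi=0$.

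*Regularity.* On $r=0$ there are $2j+1$ parameters, and $\Phi$ has $j+h+1$ coefficients below the top one. The top one is a nonzero multiple of $r$. It therefore suffices to show that the differential of $\Phi$, restricted to $r=0$, has a kernel of dimension at most $j-h$.

Let a dot denote the derivative along a vector in this kernel. By (4),

$$\dot K_1/K_1+\dot K_2/K_2=2\dot K_0/K_0 .$$

The polynomials $Q_1=\Delta K_1$ and $Q_2=\Delta K_2$ equal $c\theta_1^2$ and $cz\theta_2^2$ at our zero. Continue the factorization $Q_0=c\theta_1\theta_2$ to nearby parameters, and consider

$$G=\frac{\dot K_1}{K_1}-\frac{\dot K_0}{K_0}-\frac{\dot\theta}\theta=\frac{\dot Q_1}{Q_1}-\frac{\dot c}c-2\frac{\dot\theta_1}{\theta_1}=-\frac{\dot Q_2}{Q_2}+\frac{\dot c}c+2\frac{\dot\theta_2}{\theta_2}.$$

The last two expressions have no common pole, because $\theta_1$ is coprime to $z\theta_2$. Also $G$ is bounded at infinity, because $Q_1$ has the largest degree that (5) allows. So $G$ is constant.

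For all nearby parameters, $K_1-K_0$ has no pole at $0$ or $1$. Hence $K_1/K_0$ equals $1$ at $z=1$ and is $1+O(z^h)$ at $z=0$. The first fact gives $G=G(1)=0$. The second then gives $\dot\theta=O(z^h)$. By item 3 of Lemma 3, $\dot p$ lies in a space of dimension $j-h$.

Finally, if $\dot p=0$, then $\dot K_0=\dot\theta=0$, and so $\dot K_1=\dot K_2=0$. By (5) the tangent vector is zero. This proves the bound on the kernel. ∎

### D. Proofs of Theorems 1, 3 and 4

**Proposition 1.** *Let the core $C$, rooted at $o$, have $s\ge2$ nodes. Suppose that $h=0$, or that $h\ge2$ and $C$ has at least $3h+4$ leaves. Then for every monic real polynomial $P$ of degree $s+h-1$ there are real weights on $C$ with $z^h\det\mathcal R=(z-1)P$.*

*Proof.* Contract the set $S$ of non-leaf nodes to one node of mass $|S|$. By Lemma 4, the resulting star has a regular zero, and its special edge has an end in $S$.

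While $S\ne\{o\}$, choose $v\in S\setminus\{o\}$ with no child in $S$. Split it off by restoring the edge $e$ to its parent. The special edge is adjacent to $e$, so Lemma 2 gives a regular zero of the larger tree. The new special edge is $e$, which has an end in $S\setminus\{v\}$, so the process continues.

We end with a regular zero for $C$ with unit masses. At some nearby point $\Phi=\varepsilon P$ with $\varepsilon\ne0$. There $\Pi\ne0$ by (1), so all weights are finite. The polynomials $z^h\det\mathcal R$ and $(z-1)P$ are proportional and monic, hence equal. ∎

*Proof of Theorems 3 and 1.* Since $T$ is not a star, $m\ge2$. Put $\lambda=6m+4\le8m$. Every core has $h\le2m$, so $\lambda\ge3h+4$. Choose the core by the first rule that applies.

1. If $T$ has fewer than $3\lambda$ leaves, take $C=T$ with $o$ the root. Then $h=0$.
2. If some node $o$ has at least $\lambda$ children that are leaves, take $o$ together with $\lambda$ of them. Then $h\ge2$, because $T$ is not a star.
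3. Otherwise, let $o$ be a deepest node with at least $\lambda$ leaves below it. Add whole child branches of $o$ until $C$ has at least $\lambda$ leaves. It then has fewer than $2\lambda$. More than $\lambda$ leaves remain outside, and fewer than $\lambda$ of these are adjacent to $o$, so $h\ge2$.

In each case Proposition 1 applies, and $C$ has $L<3\lambda$ leaves. At most $L-1$ of its nodes have two or more children, so

$$s\le1+(2L-1)\ell\le48\ell m .$$

Take $P=z^{s+h-1}$. By Lemma 1, the pair is exact after at most $96\ell m+8m\le104\ell m$ rounds. ∎

*Proof of Theorem 4.* Take a breadth-first spanning tree rooted at a center of the graph, and give the other edges zero weights. Proposition 1 with $C=T$ gives (a). The choice $P=z^{N-1}$ is exact after $2(N-1)$ rounds. The tree has $\ell\le m=R$, so either it is a star or Theorem 3 gives the other bound in (b). ∎

### E. Proof of Theorem 2

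Suppose that a stratified pair is exact. Let $(a_i,b_i)$ be the weights between depths $i-1$ and $i$. These cannot both vanish for any $1\le i\le m$. Set $a_0=b_0=0$, and in this subsection put

$$\alpha_i=1-a_{i-1}-n_ia_i,\qquad \beta_i=1-b_{i-1}-n_ib_i .$$

We use the block decomposition of [3]. On vectors that are constant on each level, $A$ acts as a symmetric tridiagonal matrix $A^{(0)}$, with diagonal $\alpha_1,\dots,\alpha_m,1-a_m$ and off-diagonal entries $\sqrt{n_i}\,a_i$. Deleting its first $i$ rows and columns gives $A^{(i)}$. This is the action of $A$ on vectors supported on two sibling subtrees rooted at depth $i$, constant on the levels of each, and of opposite sign on the two. Define $B^{(i)}$ likewise.

Exactness forces $\det(B^{(i)}A^{(i)}-zI)$ to equal $(-z)^{m-i+1}$ for $i\ge1$, and $(1-z)(-z)^m$ for $i=0$.

In the matrix $\left[\begin{smallmatrix}A^{(0)}&-\omega I\\-\omega I&B^{(0)}\end{smallmatrix}\right]$, eliminate the levels from the bottom up. The $2\times2$ pivot $F_i$ at depth $i$ then has determinant $-z$ for $i\ge1$ and $1-z$ for $i=0$. With $\zeta=1/z$, induction gives

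$$F_i=\begin{bmatrix}f_i&-\omega q_i\\-\omega q_i&g_i\end{bmatrix},\qquad (f_m,g_m,q_m)=(1-a_m,\,1-b_m,\,1),$$

$$f_{i-1}=\alpha_i+n_ia_i^2\zeta g_i,\qquad g_{i-1}=\beta_i+n_ib_i^2\zeta f_i,\qquad q_{i-1}=1-n_ia_ib_i\zeta q_i.\tag{6}$$

These are polynomials in $\zeta$, and $q_i(0)=1$. For $i\ge1$ they satisfy

$$\zeta f_ig_i=q_i^2-1,\qquad f_i(1)+a_i=g_i(1)+b_i=q_i(1).\tag{7}$$

The first identity is the determinant condition, and the second follows from (6) by induction. Substituting (6) and (7) into $\det F_{i-1}$ gives

$$\alpha_i\beta_i+2n_ia_ib_iq_i+n_i\zeta\big(\alpha_ib_i^2f_i+\beta_ia_i^2g_i-n_ia_i^2b_i^2\big)=\begin{cases}1,&i=1,\\0,&i\ge2.\end{cases}\tag{8}$$

This system is symmetric under exchanging the two phases. We record two consequences.

*(i) If $a_ib_i\ne0$ and $q_i$ is nonconstant, then $\alpha_i\beta_i=0$.* By (7), exactly one of $f_i,g_i$ has degree at least $\deg q_i$. Its top term in (8) cannot cancel, so its coefficient vanishes.

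*(ii) If $\deg f_1\ge1$, $\deg q_1\le1$ and $g_1$ is constant, then $a_1=1/n_1$ and $b_1=1/2$.* The constant term of (8) for $i=1$ is

$$(1-n_1a_1)(1-n_1b_1)+2n_1a_1b_1=1.$$

If one of $a_1,b_1$ vanished, so would the other. Hence $a_1b_1\ne0$. The top term of (8) then forces $\alpha_1=0$, and the constant term gives $b_1=1/2$.

Suppose first that $a_2b_2=0$, say $b_2=0$ and $a_2\ne0$. Then $g_2\ne0$, since otherwise (7) would give $q_2=1$ and $b_2=1$. By (6), $f_1$ is nonconstant and $q_1=1$. Now (7) gives $g_1=0$ and $b_1=1$, contradicting (ii).

Suppose next that $a_2b_2\ne0$. The constant term of (8) for $i=2$ shows that $\alpha_2\beta_2\ne0$, so $q_2=1$ by (i). By (7) and symmetry we may assume that $f_2=0$ and $a_2=1$. Then (8) shows that $g_2$ is constant, equal to $1-b_2$ by (7), and that

$$\beta_2(1-b_2)=n_2b_2^2\ne0.\tag{9}$$

By (6), $\deg f_1=1$, $g_1=\beta_2$ and $q_1=1-n_2b_2\zeta$. So (ii) applies, and $\beta_2=\frac12-n_2b_2$. Equation (9) gives $b_2=1/(2n_2+1)$, and hence $\beta_2>0$. The coefficient of $\zeta$ in (8) for $i=1$ now reads

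$$-n_2b_2+\frac{(1-n_1/2)\,\beta_2}{n_1}-\frac14=0 .$$

Since $n_1\ge2$, the left side is negative, a contradiction. ∎

## V. CONCLUSION

On perfect and complete $n$-ary trees of depth $m\ge2$, a second real weight on each edge replaces a spectral gap of $O(1/N)$ by exact averaging in $\Theta(m)$ rounds. Achieving this requires breaking the symmetry of the tree, although only $O(m)$ edges need weights other than zero and one. Period two also suffices on every connected network, in $O(\min\{N,R^2\})$ rounds.

Two questions remain open. We do not know whether $O(R)$ rounds suffice on every network; our bound loses a factor only along long chains of nodes with one child. Also, the core weights are found by perturbing infinite weights, so the proof gives no control of their size, of the transient values, or of the sensitivity to rounding. It would be useful to know whether weights of moderate size, as in Table 1, exist at all depths.
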